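# SUMS OF CONICAL PROJECTORS AND SPECTRAL SYNTHESIS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zarantonello proved that a sum of conical projectors $P_1,\dots,P_n$ in a reflexive Banach space is a projector exactly when $\|\sum P_i\xi\|^2=\sum\|P_i\xi\|^2$ for all $\xi$. For such sums in strictly convex reflexive spaces, we determine all the sets that occur as the set of weights $\alpha_i\ge0$ satisfying $\|\sum\alpha_iP_i\xi\|^2=\sum\alpha_i^2\|P_i\xi\|^2$. His questions on transitivity, partial sums and homogeneity have affirmative answers in dimension two and negative answers in a smooth, strictly convex space of dimension three. In strictly convex reflexive spaces a strengthening of his ordering is transitive, and it characterizes the bounded positive spectral resolutions that have a functional calculus.

## EXPLANATION

A selfadjoint operator is an integral of orthogonal projectors. In Hilbert space one may also integrate nearest point mappings on convex cones, which produces nonlinear operators with a similar calculus. Zarantonello defined projectors in reflexive Banach spaces in order to extend this construction, and left open whether the algebraic rules behind it remain true. We show that they do not. For strictly convex reflexive spaces we also describe every way in which they can fail for finitely many cones, and give the exact condition under which the calculus survives.

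---

The projector $P_C$ on a closed convex cone $C$ in a reflexive space $X$ assigns to $\xi\in X^*$ the points of $C$ that minimize $\frac12\|x\|^2-\langle\xi,x\rangle$. Zarantonello [8] calls $n$ cones *orthogonal* when their projectors add up to a projector, and characterizes this by a Pythagorean identity [8, Theorem 11]. He writes $P_C\ge P_D$ when $P_C-P_D$ is a projector. His paper ends with three questions, on which the possibility of spectral synthesis depends.

1. Is the relation $\ge$ transitive?
2. Is every subtuple of an orthogonal $n$-tuple orthogonal?
3. Does the Pythagorean identity persist when its terms are multiplied by nonnegative numbers?

In a given space, an affirmative answer to any of these implies the same for those before it. In Hilbert space all three answers are affirmative [7]. The Hilbert space theory has since been extended by Bartz, Bauschke and Wang [2], who prove transitivity and the partial sum property for proximal mappings. Bauschke, Bui and Wang [3] treat sums of projectors on general convex sets, and prove the partial sum property for cones. In Banach spaces these projectors are now known as generalized projections, after Alber [1]. We have found no earlier answer to the three questions in that setting.

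Our main result, Theorem 5, extends Zarantonello's sum theorem to weighted sums in strictly convex reflexive spaces. The admissible weights are the solutions of a system of conditions of one simple kind, and every such system occurs. The necessity part rests on the general theory of §1, which also gives the criterion for spectral synthesis. In §3 we show that three is the least dimension of a counterexample to the questions above, and that the third has a negative answer in $L^p(0,1)$ whenever $1<p<\infty$ and $p$ is not an even integer.

## §1. Conical resolutions.

All spaces are real and reflexive. All cones are closed and convex with vertex at the origin. The duality mapping $J=\partial\frac12\|\cdot\|^2$ may be multivalued. For a cone $C$ and $x\in C$ we put

$$h_C(\xi)=\sup\{\langle\xi,u\rangle:u\in C,\ \|u\|\le1\},\qquad C^\perp=\{\xi:h_C(\xi)=0\},\qquad N_C(x)=\{\nu\in C^\perp:\langle\nu,x\rangle=0\}.$$

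We use the following results of [8].

**(A)** (Theorems 6–8 and their corollaries.) One has $P_C=\partial\frac12h_C^2$, and $\langle\xi,x\rangle=\|x\|^2=h_C(\xi)^2$ for $x\in P_C\xi$. Moreover,

$$x\in P_C\xi\iff x\in C\ \text{ and }\ \xi\in Jx+N_C(x).\tag{1}$$

**(B)** (Corollary to Theorem 10.) A positively homogeneous subdifferential $P$ defined on all of $X^*$ is a conical projector if and only if $\|P\xi\|^2=\langle\xi,P\xi\rangle$ for all $\xi$.

**(C)** (Theorems 11 and 12.) Write $P_i=P_{C_i}$ and $C=\sum C_i$. Orthogonality of $C_1,\dots,C_n$ is equivalent to each of the conditions

$$\Big\|\sum x_i\Big\|^2=\sum\|x_i\|^2\qquad(\xi\in X^*,\ x_i\in P_i\xi),\tag{2}$$

$$\|x\|^2=\min\Big\{\sum\|x_i\|^2:\ x_i\in C_i,\ \sum x_i=x\Big\}\qquad(x\in C).\tag{3}$$

When they hold, $C$ is closed, $\sum P_i=P_C$ and $\sum h_{C_i}^2=h_C^2$.

**(D)** (Theorem 13 and Lemma 3.) Let the cones be orthogonal. Call a tuple $(x_i)$, $x_i\in C_i$, *Pythagorean* if $\|\sum x_i\|^2=\sum\|x_i\|^2$. For such a tuple, $x_i\in P_i\xi$ for every $\xi\in J(\sum x_j)$. Also $JC_i\subset C_j^\perp$ for $i\ne j$.

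We also use the usual criterion for best approximation: a point $u$ of a cone $D$ is nearest to $u+z$ if and only if $Jz$ meets $N_D(u)$.

*For the rest of this section $X$ is strictly convex.* Projectors and nearest point mappings are then single valued.

Finite sums and integrals can be treated together. Let $\mathcal S$ be a semialgebra of subsets of a set $\Omega$, and let $\Sigma$ be the $\sigma$-algebra it generates. Members of $\mathcal S$ are called *cells*.

**Definition 1.** A *resolution* is a family of cones $(C_I)_{I\in\mathcal S}$ such that $I\mapsto h_{C_I}(\xi)^2$ is countably additive for every $\xi$. Its extension to a measure on $\Sigma$ is denoted $m_\xi$, and we put $C=C_\Omega$.

An orthogonal $n$-tuple is a resolution, with cells $\emptyset$, the singletons and $\Omega=\{1,\dots,n\}$. Another example is a *spectral resolution*. This is a family of conical projectors $P_\lambda$, $a\le\lambda\le b$, such that $P_a=0$, $P_\mu-P_\lambda$ is a projector for $\lambda<\mu$, and $\|P_\lambda\xi\|$ is right continuous in $\lambda$. Its cells are the intervals $(\lambda,\mu]$.

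By (A), projectors are additive over finite partitions of a cell into cells. For a step function $f=\sum f_k1_{I_k}$, with $\{I_k\}$ a partition of $\Omega$ into cells, we may therefore define $T_f\xi=\sum f_kP_{C_{I_k}}\xi$. If $f\ge0$, then (3) gives $\|T_f\xi\|^2\le\int f^2dm_\xi$. Splitting a general $f$ into positive and negative parts shows that $f\mapsto T_f\xi$ extends to a bounded linear map on $L^2(m_\xi)$. This is the integral of [7], carried over to $X$.

A *weight* is a bounded nonnegative $\Sigma$-measurable function. For weights $f,g$ and a cell $I$, we have $T_f\xi\in C$, $T_{f1_I}\xi\in C_I$, and

$$\|T_f\xi\|^2\le\int f^2dm_\xi,\qquad\langle\xi,T_f\xi\rangle=\int f\,dm_\xi,\tag{4}$$

$$\langle\eta,T_{fg}\xi\rangle\le\Big(\int f^2dm_\eta\Big)^{1/2}\Big(\int g^2dm_\xi\Big)^{1/2}.\tag{5}$$

For step functions these follow from (A), (3) and the Cauchy–Schwarz inequality. The general case follows by bounded approximation in $L^2(m_\xi+m_\eta)$.

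Put $\Phi_f(\xi)=\frac12\int f\,dm_\xi$. Applying (5) to the pair $\sqrt f,\sqrt f$ gives $\langle\eta,T_f\xi\rangle\le\Phi_f(\eta)+\Phi_f(\xi)$, with equality at $\eta=\xi$. Hence $\Phi_f$ is convex and continuous, with subgradient $T_f\xi$ at $\xi$. If $M=\sup f$, then $\partial\Phi_f(\xi)+T_{M-f}\xi\subset\{MP_C\xi\}$. Therefore $T_f=\partial\Phi_f$.

**Definition 2.** A weight $g$ is *Pythagorean* if $\|T_g\xi\|^2=\int g^2dm_\xi$ for all $\xi$. The set of these weights is denoted $\mathcal M$.

The set $\mathcal M$ contains the nonnegative constants. It is stable under positive multiples and under bounded pointwise limits of sequences. By (B), $1_A\in\mathcal M$ exactly when $T_{1_A}$ is a projector. We then call this projector $P_A$ and its range $C_A$.

**Theorem 1.** *For a weight $g$ the following are equivalent:*

*(a) $g\in\mathcal M$;*

*(b) $T_fJT_g=T_{fg}$ for all weights $f$;*

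*(c) $T_gJT_g=T_{g^2}$.*

*When they hold, $m_\eta=g^2m_\xi$ for every $\eta\in JT_g\xi$.*

**Proof.** Let $x=T_g\xi$ and $\eta\in Jx$. Assume (a). Take a partition $\{I_k\}$ of $\Omega$ into cells, and put $x_k=T_{g1_{I_k}}\xi$. By (3) and (4),

$$\|x\|^2\le\sum\|x_k\|^2\le\sum\int_{I_k}g^2dm_\xi=\|x\|^2.$$

So $(x_k)$ is Pythagorean. By (D), $P_{I_k}\eta=x_k$, and hence $m_\eta(I_k)=\int_{I_k}g^2dm_\xi$. Every cell belongs to such a partition. Thus $m_\eta=g^2m_\xi$, and $T_f\eta=T_{fg}\xi$ for step functions $f$. By continuity (b) follows.

Clearly (b) implies (c). If (c) holds, then (5) and $m_\eta(\Omega)\le\|x\|^2$ give

$$\int g^2dm_\xi=\langle\xi,T_g\eta\rangle\le\Big(\int g^2dm_\xi\Big)^{1/2}\|x\|.$$

Together with (4) this is (a). Q.E.D.

**Corollary.** *$\mathcal M$ is closed under products.*

**Proof.** For $f,g\in\mathcal M$ and $\eta\in JT_g\xi$, we have $\|T_{fg}\xi\|^2=\|T_f\eta\|^2=\int f^2g^2dm_\xi$. Q.E.D.

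**Lemma 1.** *If $g$ is a weight with $\inf g>0$, then $T_g$ maps $X^*$ onto $C$.*

**Proof.** Let $x\in C$ and $\varphi(\zeta)=\Phi_g(\zeta)-\langle\zeta,x\rangle$. By (1), any $\zeta$ can be written $\zeta'+\nu$ with $\zeta'\in JP_C\zeta$ and $\nu\in C^\perp$. Theorem 1 for the weight $1$ gives $m_{\zeta'}=m_\zeta$, and this measure has mass $\|\zeta'\|^2$. Hence

$$\varphi(\zeta)\ge\varphi(\zeta')\ge\tfrac12(\inf g)\|\zeta'\|^2-\|\zeta'\|\,\|x\|.$$

So $\varphi$ has a bounded minimizing sequence, and by reflexivity a minimizer $\zeta$. There $T_g\zeta=x$. Q.E.D.

**Theorem 2.** *There is a $\sigma$-algebra $\mathcal B\subset\Sigma$ such that a weight with positive infimum is Pythagorean if and only if it is $\mathcal B$-measurable. Every $\mathcal B$-measurable weight is Pythagorean.*

**Proof.** Let $G=\{g\in\mathcal M:\inf g>0\}$, and take $g\in G$.

First we show that $1/g\in G$. Given $\xi$, choose $\zeta$ with $T_g\zeta=P_C\xi$, and take $\eta\in JP_C\xi$. Theorem 1, applied to both $1$ and $g$, gives $m_\xi=m_\eta=g^2m_\zeta$ and $T_{1/g}\xi=T_{1/g}\eta=P_C\zeta$. Hence $\|T_{1/g}\xi\|^2=m_\zeta(\Omega)=\int g^{-2}dm_\xi$. Thus $G$ is a multiplicative group.

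Next we show that $k=1+g\in G$. Let $u=T_k\xi$, $\eta\in JT_g\xi$ and $\omega\in Ju$. Since $u=T_{k/g}\eta$, (4) gives

$$\langle\xi+\eta,u\rangle=\int k\,dm_\xi+\int kg\,dm_\xi=\int k^2dm_\xi.$$

Since also $u=T_1\omega$, (5) gives

$$\langle\xi,u\rangle\le\Big(\int k\,dm_\xi\Big)^{1/2}\Big(\int\frac1k\,dm_\omega\Big)^{1/2},\qquad\langle\eta,u\rangle\le\Big(\int kg\,dm_\xi\Big)^{1/2}\Big(\int\frac gk\,dm_\omega\Big)^{1/2}.$$

Add these, and use the Cauchy–Schwarz inequality and $m_\omega(\Omega)=\|u\|^2$. The result is $\int k^2dm_\xi\le\|u\|^2$, so $k\in G$. Being a group, $G$ is therefore closed under sums.

Now let $g,g'\in G$ with $\inf(g-g')>0$. Then $r=g'/g$ has supremum less than $1$. So $(1-r)^{-1}=\sum_{j\ge0}r^j$ belongs to $G$, and so does $g-g'=g(1-r)$.

It follows that $\mathcal A=G-G$ is an algebra containing the constants, and that its members with positive infimum are exactly those of $G$. A bounded function $f$ thus belongs to $\mathcal A$ if and only if $f+c\in G$ for every $c>\sup|f|$. Hence $\mathcal A$ is closed under bounded pointwise limits of sequences. By the monotone class theorem, $\mathcal B=\{B:1_B\in\mathcal A\}$ is a $\sigma$-algebra, and $\mathcal A$ consists of all bounded $\mathcal B$-measurable functions. Finally, a $\mathcal B$-measurable weight $g$ is the limit of the weights $g+1/j\in G$. Q.E.D.

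The sets of $\mathcal B$ have a geometric description. We write $B'=\Omega\setminus B$.

**Theorem 3.** *A set $B\in\Sigma$ belongs to $\mathcal B$ if and only if $T_{1_B}$ and $T_{1_{B'}}$ are projectors and, for every $\xi$, $P_B\xi$ is the point of $C_B$ nearest to $P_C\xi$.*

**Proof.** Under either hypothesis $C_B$ and $C_{B'}$ are defined and orthogonal. Put $u=P_B\xi$ and $z=P_{B'}\xi$.

If $B\in\mathcal B$, then $\|z+tu\|^2=\|z\|^2+t^2\|u\|^2$ for $t\ge0$. The right derivative at $t=0$ shows that $\max_{\zeta\in Jz}\langle\zeta,u\rangle=0$. By (D), a maximizing $\zeta$ lies in $N_{C_B}(u)$. So $u$ is nearest to $u+z$.

Conversely, let $\zeta\in Jz\cap N_{C_B}(u)$. By (1), $P_B(\xi+\zeta)=u$. Since $Jz$ is convex, $Jz+\zeta\subset J(2z)$, and (1) also gives $P_{B'}(\xi+\zeta)=2z$. By (2), $\|u+2z\|^2=\|u\|^2+4\|z\|^2$. Thus $1+1_{B'}\in\mathcal M$, and $B\in\mathcal B$. Q.E.D.

**Corollary 1.** *If $B\in\mathcal B$ and $f,g\in\mathcal M$, then $f1_B+g1_{B'}\in\mathcal M$.*

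**Proof.** This weight is the product of $f1_B+1_{B'}$ and $1_B+g1_{B'}$, so it suffices to treat the first factor. Take $u,z,\zeta$ as in the first half of the last proof. Put $M=\sup f$ and $v=T_{f1_B}\xi$. Then $v=P_BJT_f\xi$ lies in $C_B$.

Since $m_\zeta(B)=0$, (5) gives $\langle\zeta,v\rangle\le0$ and $\langle\zeta,Mu-v\rangle\le0$. Hence $\langle\zeta,v\rangle=0$, and $v$ is the point of $C_B$ nearest to $v+z$. For $\omega\in J(v+z)$, Theorem 3 now gives $P_B\omega=v$, and so $P_{B'}\omega=z$. As $f1_B\in\mathcal M$,

$$\|v+z\|^2=\|v\|^2+\|z\|^2=\int_Bf^2dm_\xi+m_\xi(B').\qquad\text{Q.E.D.}$$

**Definition 3.** For cones $D,D'$, write $D\preceq D'$ if $P_{D'}-P_D$ is a projector and, for every $x\in D'$, $P_DJx$ is the point of $D$ nearest to $x$.

The second requirement is relation (18) of [8], restricted to $D'$. In Hilbert space it is automatic.

**Corollary 2.** *The relation $\preceq$ is a partial ordering.*

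**Proof.** Reflexivity is clear, and antisymmetry holds because $D\preceq D'$ implies $D\subset D'$. If $P_{D'}-P_D$ is a projector, then $P_DJP_{D'}=P_D$ by Theorem 1. So by Theorem 3, $D\preceq D'$ means that all weights of the couple $(P_D,P_{D'}-P_D)$ are Pythagorean.

Let $D_1\preceq D_2\preceq D_3$, and consider the orthogonal triple $(P_{D_1},P_{D_2}-P_{D_1},P_{D_3}-P_{D_2})$. The weights $(2,2,1)$ and $(2,1,0)$ are Pythagorean. The first shows that $\{1,2\}\in\mathcal B$. Corollary 1 then shows that $(2,1,1)$ is Pythagorean. Hence $\{1\}\in\mathcal B$, and $D_1\preceq D_3$. Q.E.D.

**Theorem 4.** *Let $(P_\lambda)$ be a spectral resolution on $[a,b]$, $a>0$, in a strictly convex reflexive space. Let $C_\lambda$ be the range of $P_\lambda$, and let $T=\int\lambda\,dP_\lambda$. The following are equivalent:*

*(a) $C_\lambda\preceq C_b$ for all $\lambda$;*

*(b) $TJT=\int\lambda^2dP_\lambda$;*

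*(c) $T_fJT_g=T_{fg}$ for all bounded Borel functions $f,g\ge0$.*

*When they hold, $\int_AdP_\lambda$ is a conical projector for every Borel set $A$, and $T$ determines the resolution by*

$$C_\lambda=\{x\in R(T):\|(TJ)^kx\|\le\lambda^k\|x\|\ \text{ for all }k\ge1\}.$$

**Proof.** By Theorem 3, (a) says that all intervals $(a,\lambda]$ lie in $\mathcal B$. By Theorems 1 and 2, (b) says that the function $\lambda$ is $\mathcal B$-measurable, and (c) says that all weights are. Each condition is thus equivalent to $\mathcal B=\Sigma$, and then all indicators are Pythagorean.

By Lemma 1, $R(T)=C_b$. For $x\in C_b$ and $\xi\in Jx$, (c) gives $\|(TJ)^kx\|^2=\int\mu^{2k}dm_\xi(\mu)$. The stated bounds therefore hold exactly when $m_\xi((\lambda,b])=0$, that is, when $x\in C_\lambda$. Q.E.D.

## §2. Orthogonal $n$-tuples.

For an orthogonal $n$-tuple, weights are vectors $\alpha\in\mathbb R^n_+$. By (2) and (D), $\alpha$ is Pythagorean exactly when $(\alpha_ix_i)$ is a Pythagorean tuple whenever $(x_i)$ is. We take this as the definition when $X$ is not strictly convex.

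Let $\mathcal L$ be the family of index sets of orthogonal subtuples, including $\emptyset$. By (2), $A\in\mathcal L$ if and only if $1_A\in\mathcal M$. Since $\mathcal M$ is closed under products, $\mathcal L$ is closed under intersections, in every reflexive space. We write $\overline S$ for the least member of $\mathcal L$ containing $S$.

**Definition 4.** A *tie* is a pair of sets $S\subset U\subset\{1,\dots,n\}$, where $S$ has at least two elements. A vector $\alpha\in\mathbb R^n_+$ *obeys* the tie if it vanishes somewhere on $S$ or is constant on $U$.

**Theorem 5.** *A subset of $\mathbb R^n_+$ is the set of Pythagorean weights of an orthogonal $n$-tuple in some strictly convex reflexive space if and only if it is the set of vectors obeying some family of ties.*

*Given such a set and $\delta>0$, the cones can be taken nonzero and polyhedral, in a finite dimensional strictly convex space whose norm satisfies $|x|\le\|x\|\le(1+\delta)|x|$ for a Euclidean norm $|\cdot|$.*

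**Proof of necessity.** We first show that the support $A$ of any $\alpha\in\mathcal M$ belongs to $\mathcal L$. The conjugate of $\Phi_\alpha$ is finite on $\sum_{i\in A}C_i$. By the Brøndsted–Rockafellar theorem [4], the range of $\partial\Phi_\alpha=T_\alpha$ is dense in the domain of that conjugate. So each $x\in\sum_{i\in A}C_i$ is a limit of points

$$x^k=\sum_{i\in A}x_i^k,\qquad x_i^k=\alpha_iP_i\zeta^k,\qquad\sum_{i\in A}\|x_i^k\|^2=\|x^k\|^2.$$

Weak limits along a subsequence give $x=\sum_{i\in A}x_i$ with $x_i\in C_i$ and $\sum\|x_i\|^2\le\|x\|^2$. The opposite inequality holds for every decomposition, by (3) for the whole tuple. Thus (3) holds for the subtuple, and $A\in\mathcal L$.

Now let $\beta\in\mathbb R^n_+\setminus\mathcal M$. It suffices to find a tie that $\beta$ violates and every member of $\mathcal M$ obeys.

Let $S_0$ be the support of $\beta$, and let $A=\overline{S_0}$. We apply §1 to the subtuple indexed by $A$, whose Pythagorean weights are the members of $\mathcal M$ vanishing off $A$. By Theorem 2, $\beta$ is nonconstant on some atom $U$ of the algebra $\mathcal B$ of this subtuple.

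Put $S=S_0\cap U$. Since $U\in\mathcal L$, we have $\overline S\subset U$. Corollary 1 of Theorem 3, applied to $1_{\overline S}$ and $1_A$, gives $\overline S\cup(A\setminus U)\in\mathcal L$. This set contains $S_0$, so it equals $A$. Hence $\overline S=U$. As $U$ has at least two elements and smaller sets belong to $\mathcal L$, $S$ has at least two elements. So $(S,U)$ is a tie, and $\beta$ violates it.

Finally, let $\alpha\in\mathcal M$ be positive on $S$. Its support belongs to $\mathcal L$, and hence contains $U$. By the same corollary, $\alpha1_U+1_{A\setminus U}$ is a Pythagorean weight of the subtuple. It is positive on $A$, so by Theorem 2 it is constant on the atom $U$. Thus $\alpha$ obeys the tie. Q.E.D.

For sufficiency we need a construction, which will also be used in §3. Let $S\ne\emptyset$ and $R$ be disjoint finite sets, where $R$ has at most two elements. Give the elements $j\in R$ distinct signs $\kappa_j=\pm1$.

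Let $E$ be the Euclidean space with coordinates $s_i$ ($i\in S\cup R$) and $t_i$ ($i\in S$). Its scalar product is written $(\cdot,\cdot)$ and its norm $|\cdot|$. Fix $0<\varepsilon\le\frac12$ and define the following objects.

- For $i\in S$, $K_i$ is the sector $|t_i|\le\varepsilon^2s_i$ in the $(s_i,t_i)$-plane.
- For $j\in R$, $K_j$ is the half-axis $s_j\ge0$.
- $K=\sum K_i$, and $z_i$ is the component of $z\in K$ in $K_i$.
- $d$ is the vector with $s_i=0$ and $t_i=1$ for $i\in S$, and $s_j=\kappa_j\varepsilon$ for $j\in R$.
- $X$ is the hyperplane orthogonal to $d$, and $\pi:E\to X$ is the orthogonal projection.
- $C_i=\pi K_i$ and $C=\pi K$.

**Lemma 2.** *For small $\varepsilon$ there is a strictly convex norm on $X$ such that $|x|\le\|x\|\le(1+O(\varepsilon))|x|$ and*

$$\|x\|=\min\{|z|:z\in K,\ \pi z=x\}\qquad(x\in C).\tag{6}$$

*If $S$ has one element and $R$ has two, the norm can also be taken smooth.*

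**Proof.** The cone $K$ is defined by the inequalities $\ell\le0$, where $\ell$ ranges over the functionals

$$\pm t_i-\varepsilon^2s_i\quad(i\in S),\qquad-s_j/\varepsilon\quad(j\in R).$$

Each satisfies $\ell(d)=\pm1$. For $x\in C$, the numbers $\tau$ with $x+\tau d\in K$ form a nonempty interval. It is defined by

$$\tau\ge\ell(x)\ \text{ if }\ell(d)=-1,\qquad\tau\le-\ell(x)\ \text{ if }\ell(d)=1.\tag{7}$$

Its distance from $0$ is $\max_\ell\ell(x)^+$. The square of the minimum in (6) is therefore

$$|x|^2+|d|^2\max_\ell(\ell(x)^+)^2.\tag{8}$$

We have to extend (8) from $C$ to an even convex function on $X$.

Let $\sigma=\sum_{S\cup R}s_i$. We claim that

$$|x|\le4\sigma(x),\qquad|\ell|\,\ell(x)\le4\varepsilon\sigma(x)\qquad(x\in C).\tag{9}$$

Write $x=z-\tau d$, with $z\in K$ and $\tau=(z,d)/|d|^2$. Since $|d|\ge1$, we have $|\tau|\le\varepsilon\sigma(z)$. Since $|\sigma(d)|\le\varepsilon$, it follows that $\sigma(x)\ge\frac12\sigma(z)$. The first inequality now follows from $|x|\le|z|\le2\sigma(z)$.

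For $\ell=\pm t_i-\varepsilon^2s_i$, the second follows from $|\ell|\le2$ and $\ell(x)\le|\tau|$. For $\ell=-s_j/\varepsilon$, the distinctness of the signs gives $\kappa_j\tau\le\varepsilon^2\sigma(z)+\varepsilon s_j(z)$. Hence

$$\ell(x)=-s_j(z)/\varepsilon+\kappa_j\tau\le\varepsilon^2\sigma(z).$$

As $|\ell|=1/\varepsilon$, this proves (9).

Now define on $E$

$$H_\ell=\max\{\ell^2-(\ell-\theta\sigma)^2:\ 0\le\theta\le4\varepsilon/|\ell|\}.$$

This function is even, nonnegative and homogeneous of degree two. By (9) it equals $(\ell^+)^2$ on $C$. The quadratic forms $2\theta\sigma\ell-\theta^2\sigma^2$ in the maximum have coefficients $O(\varepsilon)$, uniformly in $\theta$. Put

$$\|x\|^2=|x|^2+|d|^2\max_\ell H_\ell(x).$$

For small $\varepsilon$, $\|x\|^2-\frac12|x|^2$ is a supremum of convex quadratic forms. So $\|\cdot\|$ is a strictly convex norm with the required properties.

For the last assertion, let $S=\{1\}$, $R=\{2,3\}$, $\kappa_2=1$ and $\kappa_3=-1$. We show that at most one $\ell$ is positive at any point of $C$. By (7), two positive ones would have the same value at $d$. They would therefore be $-s_2/\varepsilon$ and $-t_1-\varepsilon^2s_1$, or else $-s_3/\varepsilon$ and $t_1-\varepsilon^2s_1$. But on $C$,

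$$s_1\ge0,\qquad s_2+s_3\ge0,\qquad t_1=\varepsilon(s_3-s_2).$$

So $s_2<0$ forces $t_1>0$, and $s_3<0$ forces $t_1<0$. Both cases are excluded, and the maximum in (8) may be replaced by a sum.

Fix a smooth even function $\chi:E\setminus\{0\}\to[0,1]$, homogeneous of degree zero. Take it equal to $1$ where $|\sigma(x)|\ge|x|/4$ and to $0$ where $|\sigma(x)|\le|x|/8$. Put

$$\|x\|^2=|x|^2+|d|^2\chi(x)\sum_\ell H_\ell(x).$$

By (9), this agrees with (8) on $C$. Where $\sigma\ne0$,

$$H_\ell=\ell^2-\sigma^2\operatorname{dist}\big(\ell/\sigma,\,[0,4\varepsilon/|\ell|]\big)^2$$

is of class $C^1$. So the new function is $C^1$. Each $\chi H_\ell$ is a maximum of $C^1$ functions whose Hessians off the origin are uniformly $O(\varepsilon)$. Hence $\|x\|^2-\frac12|x|^2$ is again convex for small $\varepsilon$. Q.E.D.

Call $z\in K$ *minimal* if $\|\pi z\|=|z|$. This is certainly so if $z$ is the only point of $K$ on the line $z+\mathbb Rd$. That happens in each of two cases:

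(i) $z_i=0$ for some $i\in S$;

(ii) $R$ has two elements and $z_j=0$ for both.

Suppose that $S$ has at least two elements, or that $R$ has two. Then every point of every $K_i$ is minimal, so (6) becomes (3). Thus *the cones $C_i$ are orthogonal, and $(\pi z_i)$ is Pythagorean exactly when $z$ is minimal.*

**Proof of sufficiency in Theorem 5.** A tie $(S,U)$ is equivalent to the family of ties $(S,S\cup\{j\})$, $j\in U$. So consider first a single tie for which $R=U\setminus S$ has at most one element. Use Lemma 2 with sign $+1$, and put $C_i=\{0\}$ for $i\notin U$.

Write $\alpha z=\sum\alpha_iz_i$. A weight $\alpha$ is Pythagorean if and only if $\alpha z$ is minimal whenever $z$ is. If $\alpha$ is constant on $U$, this is clear. If $\alpha$ vanishes somewhere on $S$, it follows from (i).

Conversely, let $\alpha$ be Pythagorean and positive on $S$. Consider points $z\in K$ with $s_i=1$ and $|t_i|<\varepsilon^2$ for $i\in S$, and with $(z,d)=0$. They are minimal. Since $\alpha z+\tau d\in K$ for small $\tau>0$, minimality of $\alpha z$ gives $(\alpha z,d)\ge0$.

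First take the $R$-coordinate of $z$, if there is one, to be zero. Then $\sum\alpha_it_i\ge0$ for all small $(t_i)$ with $\sum t_i=0$. So $\alpha$ has a constant value $c>0$ on $S$.

If $R=\{j\}$, next take $s_j>0$. Then $(\alpha z,d)=(\alpha_j-c)\varepsilon s_j$, so $\alpha_j\ge c>0$. Now $\alpha z$ is interior to $K$, and minimality forces $(\alpha z,d)=0$. Hence $\alpha_j=c$. The Pythagorean weights are therefore exactly the vectors obeying the tie.

For a family of ties, form the $\ell_2$-sum of the corresponding spaces and take products of the cones with the same index. Add one more summand, Euclidean $\mathbb R^n$ with its positive half-axes, so that all the cones are nonzero. Projectors act summand by summand, so the resulting tuple is orthogonal. A weight is Pythagorean for it exactly when it is Pythagorean in each summand. Q.E.D.

**Corollary.** *A family $\mathcal L$ of subsets of $\{1,\dots,n\}$ is the family of orthogonal subtuples of an orthogonal $n$-tuple in some reflexive space if and only if it is closed under intersections and contains $\emptyset$, the singletons and $\{1,\dots,n\}$.*

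**Proof.** Necessity was noted above. For sufficiency, use the ties $(S,\overline S)$, where $S$ has at least two elements. The vector $1_A$ obeys them all exactly when $A\in\mathcal L$. Q.E.D.

For example, the single tie $(\{1,3\},\{1,2,3\})$ gives projectors for which $P_1+P_2$, $P_2+P_3$ and $P_1+P_2+P_3$ are projectors, while $P_1+P_3$ is not. So the measure of a spectral resolution need not be projector valued.

## §3. Low dimensions and $L^p$ spaces.

**Theorem 6.** *There are smooth, strictly convex three dimensional spaces, arbitrarily close to Euclidean space, in which $\ge$ is not transitive. In these spaces all three questions have negative answers.*

**Proof.** Use the smooth norm of Lemma 2. In the coordinates $(s_1,t_1,s_2,s_3)$ we have $d=(0,1,\varepsilon,-\varepsilon)$. The cones $C_1,C_2,C_3$ are orthogonal. By (i), every point of $K_2+K_3$ is minimal, so $C_2,C_3$ are orthogonal as well. Hence

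$$P_C\ge P_{C_2+C_3}\ge P_{C_3}.$$

Let $z=(1,0,1,0)$. Then $(z,d)=\varepsilon>0$, and $z-\tau d\in K$ for small $\tau>0$. So $\|\pi z\|<|z|$. But $z$ is the only point of $K_1+K_2$ that projects onto $\pi z$. Thus (3) fails for the couple $C_1,C_2$, and $P_C-P_{C_3}=P_1+P_2$ is not a projector. Q.E.D.

By (3), orthogonality and Pythagorean tuples depend only on the norm in the span of the cones. They are therefore preserved by isometric embeddings. In particular, every reflexive space of dimension at least three has an equivalent norm for which $\ge$ is not transitive.

**Theorem 7.** *In any normed space of dimension at most two, all weights of every orthogonal $n$-tuple are Pythagorean. Hence all three questions have affirmative answers.*

**Proof.** By the remark on embeddings we may assume that the dimension is two. Let $x_i\in P_i\xi$. By (1), write $\xi=\xi_i+\nu_i$ with $\xi_i\in Jx_i$ and $\nu_i\in N_{C_i}(x_i)$. By (A) and (D),

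$$\langle\nu_i,x_i\rangle=0,\qquad\langle\nu_i,x_j\rangle\ge\|x_j\|^2\quad(j\ne i).\tag{10}$$

The nonzero $x_i$ lie in the open half-plane where $\xi>0$. If there were three, one would be a nonnegative combination of the other two, contrary to (10). So at most two are nonzero, whatever $\xi$ may be.

Only the case of exactly two, say $x_1,x_2$, needs an argument. By (10) they are linearly independent. Given a weight with $\alpha_1,\alpha_2>0$, define $\eta$ by $\langle\eta,x_i\rangle=\alpha_i\|x_i\|^2$ for $i=1,2$.

The functional $\eta-\alpha_1\xi_1$ vanishes at $x_1$ and is positive at $x_2$. It is therefore a positive multiple of $\nu_1$, and (1) gives $\alpha_1x_1\in P_1\eta$. Likewise $\alpha_2x_2\in P_2\eta$. By the first paragraph, all other projections of $\eta$ vanish. So $(\alpha_ix_i)$ is Pythagorean. Zero weights follow by continuity. Q.E.D.

The functional calculus can also fail in classical spaces. The last step of the next proof is the perturbation method of Schneider [6] and Koldobsky [5].

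**Theorem 8.** *Let $1<p<\infty$, with $p$ not an even integer. Then $L^p(0,1)$ contains an orthogonal couple of cones for which a positive weight $(\alpha_1,\alpha_2)$ is Pythagorean only if $\alpha_1=\alpha_2$.*

**Proof.** For small $\varepsilon>0$, put

$$u(t)=2^{-1/2}(\cos t,\ \sin t,\ 1+\varepsilon\sin2t),\qquad\gamma(\xi)=\max_t\langle\xi,u(t)\rangle\quad(\xi\in\mathbb R^3).$$

Let $C_1$ be the convex cone generated by this curve, and let $C_2=-C_1$. The rays through the curve meet the plane $x_3=1$ in a simple closed curve of positive curvature. They therefore make up $\partial C_1$.

Write $r=(\xi_1^2+\xi_2^2)^{1/2}$. For $\varepsilon=0$ we have $\gamma=(r+\xi_3)/\sqrt2$, and the maximum is unique and nondegenerate when $r>0$. So for small $\varepsilon$ there is a unique maximizer $t(\xi)$ on the region $|\xi_3|\le4r$, $\xi\ne0$. On this region $\gamma$ is $C^\infty$ in $(\varepsilon,\xi)$, and $\nabla\gamma(\xi)=u(t(\xi))$.

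Fix a smooth even function $\chi$, homogeneous of degree zero, equal to $1$ for $|\xi_3|\le2r$ and to $0$ for $|\xi_3|\ge3r$. Define

$$\|\xi\|^2=|\xi|^2+\chi(\xi)\big[\gamma(\xi)^2+\gamma(-\xi)^2-|\xi|^2\big].$$

This is smooth in $(\varepsilon,\xi)$ for $\xi\ne0$, and equals $|\xi|^2$ at $\varepsilon=0$. For small $\varepsilon$ it is thus the square of a norm, with positive definite Hessian. Let $X$ be the space with this dual norm. The map $J^{-1}=\nabla\frac12\|\cdot\|^2$ is a homogeneous homeomorphism. By the inverse function theorem, the norm of $X$ tends to the Euclidean norm in $C^\infty(S^2)$ as $\varepsilon\to0$.

We show that $P_1+P_2=J^{-1}$. Let $Z=C_2^\perp=\{\xi:\gamma(-\xi)\le0\}$. If $\xi\ne0$ and both $\gamma(\xi)$ and $\gamma(-\xi)$ are nonnegative, then $(1-\varepsilon)|\xi_3|\le r$. So $\chi=1$ near $\xi$, and

$$J^{-1}\xi=\gamma(\xi)\,u(t(\xi))-\gamma(-\xi)\,u(t(-\xi)).\tag{11}$$

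On $\partial Z\setminus\{0\}$ we have $\gamma(-\xi)=0<\gamma(\xi)$. Thus $J^{-1}$ maps the circle of rays of $\partial Z$ continuously and injectively into the circle of rays of $\partial C_1$, and hence onto it. The point $(0,0,1)$ is fixed by $J^{-1}$ and is interior to both cones. Therefore $J^{-1}Z=C_1$. On $Z$ we get $P_1=J^{-1}$ and $P_2=0$, and symmetrically on $-Z$.

It also follows from (11) that $\eta_t=Ju(t)\in\partial Z$ satisfies $t(\eta_t)=t$ and $\gamma(\eta_t)=1$. Hence $\langle\eta_t,u(t)\rangle=1$ and $\langle\eta_t,u'(t)\rangle=0$.

Now let $\xi\notin Z\cup(-Z)$, and put $t=t(\xi)$ and $\bar t=t(-\xi)$. The functional $\nu=\xi-\gamma(\xi)\eta_t$ annihilates $u(t)$ and $u'(t)$, which span the tangent plane of $\partial C_1$ at $u(t)$. So $\nu$ does not change sign on $C_1$. Since $\eta_t\in Z$,

$$\langle\nu,u(\bar t)\rangle=-\gamma(-\xi)-\gamma(\xi)\langle\eta_t,u(\bar t)\rangle<0.$$

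Hence $\nu\in N_{C_1}(u(t))$. By (1), $P_1\xi=\gamma(\xi)u(t)$, and by symmetry $P_2\xi=-\gamma(-\xi)u(\bar t)$. With (11), this proves that $C_1,C_2$ are orthogonal.

Take $\xi=(1,0,0)$, for which $t=0$ and $\bar t=\pi$. If a positive weight $\alpha$ is Pythagorean, there is $\eta$ with $P_i\eta=\alpha_iP_i\xi$ for $i=1,2$. Then $\eta\notin Z\cup(-Z)$, $t(\eta)=0$ and $t(-\eta)=\pi$. So $\eta$ annihilates $u'(0)$ and $u'(\pi)$, which are proportional to $(0,1,2\varepsilon)$ and $(0,-1,2\varepsilon)$. Thus $\eta$ is a positive multiple of $\xi$, and $\alpha_1=\alpha_2$.

It remains to embed $X$ in $L^p$. By the Funk–Hecke formula, the operator $w\mapsto\int_{S^2}|(x,\theta)|^pw(\theta)\,d\theta$ multiplies spherical harmonics of degree $2k$ by

$$4\pi\,\frac{p(p-2)\cdots(p-2k+2)}{(p+1)(p+3)\cdots(p+2k+1)}.$$

As $p$ is not an even integer, these numbers are nonzero and of exact order $k^{-p-3/2}$. The operator is therefore a topological automorphism of the space of even $C^\infty$ functions on $S^2$.

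Hence $\|x\|^p=\int|(x,\theta)|^pw_\varepsilon(\theta)\,d\theta$, where $w_\varepsilon$ tends uniformly to a positive constant. For small $\varepsilon$ we have $w_\varepsilon>0$. Then $X$ embeds isometrically in $L^p(S^2,w_\varepsilon\,d\theta)$, which is isometric to $L^p(0,1)$. Q.E.D.

By Theorem 1, the operator $T=P_1+2P_2$ of this example satisfies $TJT\ne P_1+4P_2$.

## §4. Conclusion and comments.

The three questions of [8] have negative answers, and smoothness, strict convexity and nearness to Euclidean space do not together suffice to change this. In a general reflexive space the orthogonal subtuples are closed under intersection, and they obey no other nontrivial law.

Spectral synthesis is nevertheless possible in strictly convex reflexive spaces, provided the ordering $\ge$ is replaced by $\preceq$. By Theorem 4, this is exactly what the functional calculus requires. The extra condition cannot be seen in Hilbert space, where projectors and nearest point mappings coincide.

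Some points are not settled here. The norms that realize general families of ties need not be smooth, and we do not know which families occur in smooth spaces. The results of §1, and the necessity part of Theorem 5, have been proved only under strict convexity. In $L^p$, $p\ne2$, we have not decided the first two questions, nor the third when $p$ is an even integer.
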